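# The Trade-off Among Exchanges, Bits and Cost in Cooperative LQR with Private Time-Varying Input Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cooperative Linear Quadratic Regulator (LQR) problem in which $N$ agents drive one noisy plant of order $n$. All agents measure the state, but each knows only its own time-varying input matrices. They communicate over a strongly connected digraph of diameter $D$, with $r$ exchanges and $b$ bits per agent at each control step, after a design stage of the same bit rate. Let $\varepsilon$ be the smallest relative excess over the centralized cost that can be guaranteed for all input matrices obeying fixed, sufficiently large bounds on actuation and on the Riccati solution. For every uniformly bounded and uniformly invertible plant with $n\ge6$ and well-conditioned state weights, and for all long horizons, it is proved that

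$$\ln\frac1\varepsilon\ \asymp\ \min\Big\{\Big(1+\frac rD\Big)\Big(1+\frac b{n^2}\Big),\ \sqrt{\frac bn}+\frac b{n^2}\Big\}$$

once the right side exceeds a constant. The two sides agree up to constants depending only on the assumed bounds, and up to a factor $\log N$ in $b$. A deterministic controller attains this rate. The converse covers nonlinear and randomized strategies, including those that signal through the plant. In particular, one exchange per step requires on the order of $n^2\ln(1/\varepsilon)$ bits. Unlimited exchanges still require on the order of $n\ln^2(1/\varepsilon)$ bits when $\ln(1/\varepsilon)\le n$.

## I. Introduction

When several robots move one object, the best force for each robot depends on what the others can do, both now and later. That knowledge is local, so coordination consumes communication. The basic design question is how much control performance a given amount of communication can buy.

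Several controllers have been proposed for such multi-input systems. Speyer [2] obtained the optimal cost by sending local data to all agents. Talebi and Werner [3] embedded average consensus in the Riccati recursion, which is exact in the limit of infinitely many exchanges per step. Duan, Duan, He and Shi [1], whose paper is the starting point here, use one exchange of an $n\times n$ matrix per design step and one exchange of a vector per control step. They prove that the cost is bounded under joint controllability, and the related coupled Riccati equations are analyzed in [4]. The trade-off between communication and performance is named in [1] as a main challenge. These works give particular points of that trade-off, but they do not locate its boundary.

Known converse results concern other settings. In rate-cost theory [5], the channel carries the state. In quantized online LQR [6], it carries information about one fixed unknown model. For static distributed optimization and linear systems, the total number of bits is bounded below in [7]–[9]. Arjevani and Shamir [10] bound the number of rounds under a structural assumption on the algorithm. They also give an unrestricted bound for one round, and they ask for unrestricted bounds for several rounds. None of these results determines the joint effect of rounds and bits on accuracy. Control adds a further difficulty, because the plant is itself a communication channel [11].

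This paper determines the joint trade-off, under the assumptions and with the precision stated in the abstract. The contributions are the following.

1. A two-parameter family of controllers divides the communication between coarse matrices, sent in advance, and vectors, sent after the state is measured (Theorem 1).
2. A matching lower bound is proved for arbitrary protocols (Theorem 2). It holds for each uniformly invertible plant and each graph separately. Only the private input matrices are chosen adversarially.
3. The two bounds give the order of the bit rate needed for a prescribed accuracy (Theorem 3 and Corollary 1). With $O(D)$ exchanges per step, the matrix-sized messages of [1] cannot be avoided at high accuracy.

The controller adapts the shrinking quantizers of [7], [12] and the quantized preconditioning of [13]. The main new part is the converse, which rests on two tools. The first is an exact simulation of matrix programs by the LQR gain. The second is an entropy inequality for real matrix–vector products. The order in which information is revealed follows the pointer-chasing argument of Nisan and Wigderson [14]. Entropy arguments for matrix products over finite fields appear in [15], [16].

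Section II formulates the problem, Section III presents the results, Section IV gives examples, and Section V concludes. The theorems are proved in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\log=\log_2$. Differential entropy $h$ and mutual information $\mathbb I$ are in nats. For a random vector or matrix $v$ with $d$ entries, put

$$\bar h(v\mid Y)=\tfrac1d\,h(v\mid Y)-\tfrac12\ln(2\pi e).$$

Since Gaussians maximize entropy, every function $\hat v$ of $Y$ satisfies

$$\mathbb E|v-\hat v|^2\ge d\,e^{2\bar h(v\mid Y)}.\tag{1}$$

The positive constants $c,C$ may change between occurrences. They depend only on $\kappa_0$ and $\kappa$ below, and never on $n,N,D,M,b$ or $r$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

In one *exchange*, each agent broadcasts a bit string, possibly empty, to its out-neighbors. The string may depend on messages received in earlier exchanges.

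**Assumption 1** [Communication topology]. The graph is a fixed, strongly connected digraph with $N\ge2$ nodes. Its directed diameter is $D$.

**Lemma 1** [17]. In a $d$-dimensional normed space, a ball of radius $\rho$ has a $\delta$-net with at most $(1+2\rho/\delta)^d$ points.

To *round to accuracy $\delta$* means to select a nearest point of such a net, agreed on by all agents. Only its index is transmitted.

**Lemma 2.**

(a) [18] If $v\in\mathbb R^d$ has a density, there is a matrix $\Theta$ with $\det\Theta=1$ such that $\psi=\Theta v/|\Theta v|$ satisfies $\mathbb E\psi\psi^\top=I/d$.

(b) [19], [20] Let $G$ be a bounded random matrix with $d$ columns and finite entropy. Let $\psi$ be an independent unit vector with $\mathbb E\psi\psi^\top=I/d$. Then $h(G\psi\mid\psi)\ge h(G)/d$.

For finitely supported $\psi$, part (b) is the entropy form of the geometric Brascamp–Lieb inequality. The general case follows because the mean of the bounded map $u\mapsto(uu^\top,h(Gu))$ on the sphere is a finite convex combination of its values.

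### B. Problem Statement

The model is that of [1], with process noise added:

$$x_{k+1}=A_kx_k+\sum_{i=1}^NB_{k,i}u_{k,i}+w_k,\qquad x_k\in\mathbb R^n,$$

$$J_M=\mathbb E\Big[\sum_{k=0}^Mx_k^\top Q_kx_k+\sum_{k=0}^{M-1}\sum_{i=1}^Nu_{k,i}^\top R_{k,i}u_{k,i}\Big].$$

Here $Q_k,R_{k,i}>0$, and the $w_k$ are independent standard Gaussian vectors. Each $B_{k,i}$ is $n\times n$; zero columns represent absent inputs. Write $B_k$, $R_k$, $u_k$ for the stacked quantities, and set

$$S_{k,i}=B_{k,i}R_{k,i}^{-1}B_{k,i}^\top,\qquad S_k=\sum_iS_{k,i}.$$

The centralized optimum $J_M^*$ is attained by [21]

$$u_{k,i}^*=-R_{k,i}^{-1}B_{k,i}^\top\lambda_k,\qquad\lambda_k=(P_{k+1}^{-1}+S_k)^{-1}A_kx_k,$$

where $P_M=Q_M$ and $P_k=Q_k+A_k^\top(P_{k+1}^{-1}+S_k)^{-1}A_k$. Its value is $J_M^*=x_0^\top P_0x_0+\sum_{k=1}^M\operatorname{tr}P_k$. Completion of squares gives, for every causal policy of finite cost,

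$$J_M-J_M^*=\sum_{k=0}^{M-1}\mathbb E\,(u_k-u_k^*)^\top(R_k+B_k^\top P_{k+1}B_k)(u_k-u_k^*),\tag{2}$$

with $u_k^*$ evaluated at the actual state.

**Assumption 2** [Boundedness and joint stabilizability]. There are constants $\kappa\ge\kappa_0\ge1$ such that, for all $k$,

(a) $\|A_k\|,\ \|Q_k\|,\ \|Q_k^{-1}\|\le\kappa_0$;

(b) $S_k\le\kappa I$ and $P_k\le\kappa I$.

**Assumption 3** [Invertibility]. $\|A_k^{-1}\|\le\kappa_0$ for all $k$.

**Remark 1.** With bounded data, uniform joint controllability bounds $P_k$ independently of $M$. No single agent has to be able to stabilize the plant. Assumption 3 is used only for the lower bound.

The graph, $M$, $\kappa_0$, $\kappa$ and the *plant* $(A_k,Q_k)$ are public. Agent $i$ alone knows its sequence $(B_{k,i},R_{k,i})$. As in [1], communication takes place in two processes. A *$(b,r)$-protocol* is any measurable, possibly randomized, strategy of the following form.

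- **Designing process.** Before $x_0$ is revealed, each agent broadcasts at most $Mb$ bits, in any number of exchanges.
- **Performing process.** At step $k$, all agents measure $x_k$. They make $r$ exchanges, during which each agent broadcasts at most $b$ bits in total. They then apply their inputs.

Message lengths are fixed in advance, so silence carries no information. Memory and computation are unrestricted. For a given plant and graph, define

$$\varepsilon_M(b,r)=\inf_{(b,r)\text{-protocols}}\ \sup\ \Big(\frac{J_M}{J_M^*}-1\Big),$$

where the supremum is over $x_0$ and all private data satisfying Assumption 2(b). Two problems are addressed.

**1)** Design a protocol with a small gap for each budget $(b,r)$.

**2)** Prove that no protocol does substantially better.

Both answers are expressed through

$$\Phi(b,r)=\min\Big\{\Big(1+\frac rD\Big)\Big(1+\frac b{n^2}\Big),\ \sqrt{\frac bn}+\frac b{n^2}\Big\}.\tag{3}$$

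## III. Main Results

### A. Controller Design

Fix a step $s$. Let $\mathcal L$ be block bidiagonal, with identity diagonal blocks and subdiagonal blocks $-A_{s+1},\dots,-A_{M-1}$. Put

$$\mathcal Q=\operatorname{diag}(Q_{s+1},\dots,Q_M),\qquad H^0=\mathcal L\mathcal Q^{-1}\mathcal L^\top,$$

$$H=H^0+\operatorname{diag}(S_s,\dots,S_{M-1}),\qquad f=(A_sx_s,0,\dots,0).$$

The matrix $H$ is block tridiagonal, and the private data enter it additively. Let $H_T$ be its leading $T\times T$ block submatrix, or all of $H$ if $T>M-s$. Define $H_T^0$ and shorten $f$ in the same way.

**Lemma 3.** Under Assumption 2, there is $\gamma\ge1$, depending only on $\kappa_0$ and $\kappa$, such that $\gamma^{-1}I\le H_T\le\gamma I$ for all $s$ and $T$. The first block of $H_T^{-1}f$ differs from $\lambda_s$ by at most $Ce^{-cT}|x_s|$.

*Proof.* The upper bound on $H$ is immediate. Let $\mathcal B$ and $\mathcal R$ be block diagonal with blocks $B_k$ and $R_k$, $k\ge s$. Lagrange multipliers give

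$$g^\top H^{-1}g=\min\{X^\top\mathcal QX+U^\top\mathcal RU:\ \mathcal LX-\mathcal BU=g\}.$$

This is a control problem started at zero, in which the blocks of $g$ are known disturbances. When only the first block is nonzero, dynamic programming shows that $(H^{-1})_{11}=(P_{s+1}^{-1}+S_s)^{-1}$. Hence $\lambda_s$ is the first block of $H^{-1}f$.

For general $g$, apply the centralized feedback. Along its undisturbed trajectories, $x_k^\top P_kx_k$ bounds the stage cost and contracts by a factor at most $1-\kappa^{-2}$ per step. Superposition and Young's convolution inequality bound the total cost by $C|g|^2$. Thus $H\ge\gamma^{-1}I$, and both bounds pass to $H_T$.

Finally, expand $H^{-1}f=\gamma^{-1}\sum_{j\ge0}(I-H/\gamma)^jf$, and likewise for $H_T$. By tridiagonality, the terms with $j<T$ agree. Each tail has norm at most $\gamma(1-\gamma^{-2})^T|f|$. This is the usual decay argument for banded inverses [22]. $\square$

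The controller has two integer parameters $p,q\ge0$. Set

$$\ell=(p+1)(q+1),\qquad\theta=\begin{cases}2^{-q},&q\ge1,\\1-\gamma^{-2}/2,&q=0.\end{cases}$$

Fix a root and two shortest-path trees, one directed to the root and one directed away from it. Let $\mathcal C_i$ be the children of $i$ in the first tree. Let $\mathcal S_i=\operatorname{diag}(S_{s,i},S_{s+1,i},\dots)$, of the same size as $H_\ell$.

> **Algorithm 1.** Cooperative controller with parameters $(p,q)$
>
> **1) Designing process** (omitted if $q=0$). For each $k$, proceed from the leaves to the root. Agent $i$ rounds the symmetric matrix $S_{k,i}+\sum_{l\in\mathcal C_i}\hat S_{k,l}$ to accuracy $\theta/(4\gamma N)$ in spectral norm and sends the result $\hat S_{k,i}$. The root's result $\hat S_k$ is relayed to all agents.
>
> **2) Performing process** at step $s$. If $f=0$, apply zero input. Otherwise put $\hat H=H_\ell^0+\operatorname{diag}(\hat S_s,\hat S_{s+1},\dots)$ if $q\ge1$, and $\hat H=\gamma I$ if $q=0$. Set $\Lambda^0=y_i^0=0$ and $\Lambda^1=\hat H^{-1}f$. For $j=1,\dots,p$:
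>
> 1. From the leaves to the root, agent $i$ rounds $\mathcal S_i\Lambda^j+\sum_{l\in\mathcal C_i}y_l^j-y_i^{j-1}$ to accuracy $\delta_j=\theta^{j+1}|f|/(4\gamma^2N)$, in the ball of radius $3\kappa\gamma\theta^{j-1}|f|$. It sends the result and adds it to $y_i^{j-1}$ to obtain $y_i^j$.
> 2. The root's message is relayed, so all agents know the root's value $y^j$.
> 3. All agents compute $\Lambda^{j+1}=\Lambda^j+\hat H^{-1}(f-H_\ell^0\Lambda^j-y^j)$.
>
> Apply $u_{s,i}=-R_{s,i}^{-1}B_{s,i}^\top\hat\lambda_s$, where $\hat\lambda_s$ is the first block of $\Lambda^{p+1}$.

**Theorem 1.** Let Assumptions 1 and 2 hold. In the designing process of Algorithm 1, each agent sends at most $CMn^2q\log N$ bits. Each performing step takes at most $2Dp$ exchanges and $Cn\ell^2\log N$ bits per agent, and no bits if $p=0$. If $\ell\ge C$, then for every $M$ and $x_0$,

$$J_M\le(1+e^{-c\ell})J_M^*.$$

The same bound holds without noise, and then $|x_k|\le Ce^{-ck}|x_0|$.

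Appendix A contains the proof.

### B. Fundamental Limit

**Theorem 2.** Let Assumptions 1, 2(a) and 3 hold, and let $n\ge6$. There is $\kappa_1$, depending only on $\kappa_0$, such that for $\kappa\ge\kappa_1$, all $b,r\ge0$ and all $M\ge C(1+\Phi(b,r))$,

$$\varepsilon_M(b,r)\ge\exp\big(-C(1+\Phi(b,r))\big).$$

The bound already holds for instances with $x_0=0$ and $R_{k,i}=I$ in which only two agents have nonzero input matrices.

Appendix B contains the proof, which uses the next two lemmas.

Put $m=\lfloor n/6\rfloor$, and regard $z\in\mathbb R^{3m}$ as three *registers* in $\mathbb R^m$. A *shear* $W$ adds $G$ times one register to another register, where $G\in\mathbb R^{m\times m}$ and $\|G\|\le1$. Thus $\|W^{\pm1}\|\le2$. Products of shears are register programs in the sense of [23]. The first lemma shows that future input matrices can make the present optimal input evaluate any such program.

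**Lemma 4.** Let Assumptions 2(a) and 3 hold, with $n\ge6$. There are $\sigma\ge1$, $\beta\in(0,1)$ and $\kappa_2$, depending only on $\kappa_0$, with the following property. Let $W_1,\dots,W_{2t}$ be shears with prescribed register pairs and blocks $G_1,\dots,G_{2t}$, and let $12t+1\le T\le M-s$. One can choose $S_s,\dots,S_{s+T-1}$ so that:

1. $I\le S_k\le\kappa_2I$;
2. each $S_k$ is a continuous function of at most one $G_j$, and $S_s$ depends on none;
3. if the first $6m$ coordinates of $A_sx_s$ are $(y,z)\in\mathbb R^{3m}\times\mathbb R^{3m}$, then the first $3m$ coordinates of $H_T^{-1}f$ are

$$\sigma\beta y+\sigma\beta^{12t+2}\,W_{2t}\cdots W_1z.\tag{4}$$

*Proof.* Call a matrix public if it depends on no $G_j$.

*Step 1: positive definite factors.* For a shear $W$, let $\Delta$ be diagonal, equal to $2$ on the source register and to $1$ elsewhere. Then $(W-I)^2=0$, $(W-I)\Delta=2(W-I)$ and $\Delta(W-I)=W-I$. These identities give $W\Delta W^{-1}=\Delta W$, so

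$$W=\Delta^{-1}\cdot(W\Delta W^\top)\cdot(WW^\top)^{-1}.$$

Each factor is symmetric with spectrum in $[1/4,8]$, and the first is public. (General factorizations of this type are studied in [24].)

Let $L=6t+1$, and let $\beta\le1/32$ be chosen below. Put $F_1=\beta I$. Let $F_2,\dots,F_L$ be $\beta$ times the factors of $W_{2t},\dots,W_1$, in that order. Put $F_{L+1}=\dots=F_{2L}=\beta I$ and $F_{2L+1}=0$. Then

$$F_1\cdots F_{2L}=\beta^{2L}W_{2t}\cdots W_1.$$

*Step 2: a folded chain.* Let $\mathcal U$ be block tridiagonal with off-diagonal blocks $-I$ and diagonal blocks $U_j=F_j^{-1}+F_{j+1}$, $1\le j\le2L$. Since $U_j\ge I/(8\beta)\ge4I$, it is positive definite. Direct multiplication shows that the first block column of $\mathcal U^{-1}$ is $(F_j\cdots F_1)_j$. By symmetry,

$$(\mathcal U^{-1})_{11}=\beta I,\qquad(\mathcal U^{-1})_{1,2L}=F_1\cdots F_{2L}.$$

Because each triple of factors starts with a public one, each $U_j$ depends on at most one shear. Moreover, $U_1$ and all $U_j$ with $j>L$ are public.

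Now group block $j$ with block $2L+1-j$. The result is a block tridiagonal matrix $\tilde H$ with off-diagonal blocks $-I$ and diagonal blocks

$$\tilde V_j=\operatorname{diag}(U_j,U_{2L+1-j})\quad(j<L),\qquad\tilde V_L=\begin{bmatrix}U_L&-I\\-I&U_{L+1}\end{bmatrix}.$$

Enlarge all blocks to order $n$, appending $\beta^{-1}I_{n-6m}$ to each $\tilde V_j$. Then $\tilde V_j\ge(1/(8\beta)-1)I$. The first $3m$ coordinates of $\sigma(\tilde H^{-1})_{11}A_sx_s$ are given by (4).

*Step 3: embedding in the given plant.* The subdiagonal blocks of $H_T$ are $-E_k$, where $E_k=A_{s+k}Q_{s+k}^{-1}$ has singular values in $[\kappa_0^{-2},\kappa_0^2]$. The diagonal blocks are $V_k=H^0_{kk}+S_{s+k-1}$. Take $\nu$, depending only on $\kappa_0$, with $\nu\ge1+\|H^0\|$. Any choice $V_k\ge\nu I$ then defines $S_{s+k-1}\ge I$.

For $k\ge2L$, put $S_{s+k-1}=I$. For $1\le j<L$, take the polar decomposition $E_{2j}^{-\top}E_{2j-1}=\Sigma_jO_j$, with $\Sigma_j>0$ and $O_j$ orthogonal. Put

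$$V_{2j}=\sigma E_{2j}^\top\Sigma_jE_{2j},$$

with $\sigma$ so large that $V_{2j}\ge\nu I$. This gives $E_{2j}V_{2j}^{-1}E_{2j-1}=\sigma^{-1}O_j$.

Eliminate all blocks chosen so far. They form a public principal submatrix that is at least $I$. The Schur complement on blocks $1,3,\dots,2L-1$ is block tridiagonal. Its subdiagonal blocks are $-\sigma^{-1}O_j$, and its diagonal blocks are $V_{2j-1}-\Gamma_j$. Here $\Gamma_j\ge0$ is public and bounded in terms of $\kappa_0$.

Define $\Omega_1=I$, $\Omega_{j+1}=O_j\Omega_j$ and

$$V_{2j-1}=\Gamma_j+\sigma^{-1}\Omega_j\tilde V_j\Omega_j^\top.$$

Choose $\beta$ with $1/(8\beta)-1\ge\sigma\nu$, so that $V_{2j-1}\ge\nu I$. With $\Omega=\operatorname{diag}(\Omega_j)$, the Schur complement equals $\sigma^{-1}\Omega\tilde H\Omega^\top$. Hence $(H_T^{-1})_{11}=\sigma(\tilde H^{-1})_{11}$. All blocks are bounded in terms of $\kappa_0$, and the three claims follow. $\square$

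The second lemma says that, per coordinate, the entropy deficits of an independent matrix and vector at most add in their product. The coefficient of $\bar h(v\mid Y)$ is exactly one, which allows the inequality to be iterated.

**Lemma 5.** Let $G\in\mathbb R^{d'\times d}$ be bounded and $v\in\mathbb R^d$ square integrable. Suppose that they are independent given $Y$ and have finite conditional entropies. If $\mathbb E\big|\ln|v|-s_0\big|\le\tau$ for some $s_0\in\mathbb R$ and $\tau>0$, then

$$\bar h(Gv\mid v,Y)\ge\bar h(G\mid Y)+\bar h(v\mid Y)+\frac12\ln d-\frac{\ln(2e\tau d)}d.$$

*Proof.* First condition on a value of $Y$. Take $\Theta$ and $\psi$ from Lemma 2(a). Then $Gv=|\Theta v|\,(G\Theta^{-1})\psi$ and $h(G\Theta^{-1})=h(G)$. Lemma 2(b) gives

$$\bar h(Gv\mid v)\ge\bar h(G)+\mathbb E\ln|\Theta v|.\tag{5}$$

Let $\varsigma_d\le d(2\pi e/d)^{d/2}$ be the area of the unit sphere. Since $\det\Theta=1$, the integral of $|\Theta u|^{-d}$ over the sphere equals $\varsigma_d$. In polar coordinates, it follows that

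$$x\mapsto\frac{\exp(-|\ln|x|-s_0|/\tau)}{2\tau\,\varsigma_d\,|\Theta x|^d}$$

is a probability density on $\mathbb R^d$. Gibbs' inequality yields

$$h(v)\le d\,\mathbb E\ln|\Theta v|+\ln(2\tau\varsigma_d)+\tau^{-1}\mathbb E\big|\ln|v|-s_0\big|.$$

Use this to eliminate $\mathbb E\ln|\Theta v|$ from (5), and then average over $Y$. $\square$

**Remark 2.** Persistent noise makes every step contribute to the cost, which is why Theorem 2 holds for all long horizons. In the noise-free model of [1], the same lower bound holds for a suitable horizon $M\le C(1+\Phi)$, with the supremum taken over $x_0\ne0$. To see this, use a single window without its idle step in Appendix B, take $x_0$ standard Gaussian, and stop the history when $u_0$ is chosen.

### C. The Trade-off

**Theorem 3.** Let Assumptions 1–3 hold, with $n\ge6$ and $\kappa\ge\kappa_1$. If $\Phi(b/\log N,r)\ge C$ and $M\ge C\,\Phi(b,r)$, then

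$$c\,\Phi\Big(\frac b{\log N},\,r\Big)\ \le\ \ln\frac1{\varepsilon_M(b,r)}\ \le\ C\,\Phi(b,r).$$

The left inequality needs only Assumptions 1 and 2 and $\Phi(b/\log N,r)\ge C$.

**Corollary 1.** Let Assumptions 1–3 hold, with $n\ge6$ and $\kappa\ge\kappa_1$. Let $\ell_\varepsilon=\ln(1/\varepsilon)\ge C$ and $M\ge\ell_\varepsilon$. Let $b^*$ be the least $b$ with $\varepsilon_M(b,r)\le\varepsilon$. Then $c\,b_0\le b^*\le C\,b_0\log N$, where

$$b_0=\begin{cases}\dfrac{n^2\ell_\varepsilon}{1+r/D}+n\ell_\varepsilon\min\{n,\ell_\varepsilon\},&1+r/D\le c\,\ell_\varepsilon,\\[2ex]n\ell_\varepsilon\min\{n,\ell_\varepsilon\},&r/D\ge C\ell_\varepsilon.\end{cases}$$

Both statements are proved in Appendix C.

**Remark 3.** The constants are not optimized, and the factor $\log N$ is not claimed to be necessary. Unlike the controller of [1], Algorithm 1 uses a known graph and a state measurement at every step. Its nets are chosen to save bits, with no claim of computational efficiency. Granting these resources to all protocols strengthens Theorem 2.

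## IV. Examples

The following illustrations are analytical.

**Part 1.** Take the plant of the first example in [1] in any dimension $n\ge6$. Thus $A_k$ is the identity plus $0.02$ times the upper shift, and $Q_k=20I$. Assumptions 2(a) and 3 hold with $\kappa_0=20$ for every $n$. Let the input matrices range over Assumption 2(b), with fixed $\kappa\ge\kappa_1$. For $C\le\ell_\varepsilon\le n$ and $M\ge\ell_\varepsilon$, Corollary 1 gives the following orders, up to the factor $\log N$.

| Exchanges per step | Bits per agent and step |
|---|---|
| $0\le r\le D$ | $n^2\ell_\varepsilon$ |
| $D\le r\le cD\ell_\varepsilon$ | $n^2\ell_\varepsilon D/r+n\ell_\varepsilon^2$ |
| $r\ge CD\ell_\varepsilon$ | $n\ell_\varepsilon^2$ |

Up to $D$ exchanges do not change the order. Beyond that, the matrix term falls in inverse proportion to $r$, and it disappears when $r$ is a large multiple of $D\ell_\varepsilon$. If instead $\ell_\varepsilon\ge n$, the order is $n^2\ell_\varepsilon$ for every $r$.

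**Part 2.** Two features of the model are essential for the lower bound. If $A_k=0$, zero input is optimal and no communication is needed, so Assumption 3 cannot simply be dropped. If the private data are known to be constant in time, the designing process has to run for only one $k$, and its rate per step vanishes as $M\to\infty$.

## V. Conclusion

For cooperative LQR with private time-varying input matrices, the best accuracy exponent has been determined as a joint function of exchanges and bits, up to constants and a factor $\log N$ in the bit budget. The same law governs every uniformly bounded and invertible plant covered by Theorem 3, whether stable or unstable. Randomization, nonlinear coding and signalling through the plant do not improve its order. The sharp dependence on $N$ and on the conditioning constants is not settled here.

## Appendix A: Proof of Theorem 1

*Preconditioner.* Suppose $q\ge1$. Rounding errors add along the tree, so $\|\hat S_k-S_k\|\le\theta/(4\gamma)$. Every matrix to be rounded has norm at most $\kappa+1$. Each agent sends at most two indices for each $k$, and Lemma 1 bounds their length by $Cn^2q\log N$. Also, $\|\hat H^{-1}\|\le2\gamma$ and $\|I-\hat H^{-1}H_\ell\|\le\theta/2$.

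If $q=0$, then $\|I-\hat H^{-1}H_\ell\|\le1-\gamma^{-2}\le\theta^2$. In both cases,

$$\|\hat H^{-1}\|\le2\gamma,\qquad\|I-\hat H^{-1}H_\ell\|\le\theta(1-\gamma^{-2}/2).$$

*Iteration.* Let $\Lambda^*=H_\ell^{-1}f$. The claim is that no argument leaves its quantizer's ball and that

$$|\Lambda^j-\Lambda^*|\le\gamma\theta^j|f|.\tag{6}$$

This holds for $j=0,1$. Assume it up to some $j\ge1$. Let $\mathcal S_{(i)}$ be the sum of the $\mathcal S_l$ over the subtree of $i$, so that $0\le\mathcal S_{(i)}\le\kappa I$.

Argue from the leaves upward, showing that $|y_i^j-\mathcal S_{(i)}\Lambda^j|$ is at most $\delta_j$ times the size of the subtree. Given this for the children of $i$ and for pass $j-1$, the vector rounded by $i$ has norm at most

$$\kappa|\Lambda^j-\Lambda^{j-1}|+N\delta_j+N\delta_{j-1}\le3\kappa\gamma\theta^{j-1}|f|.$$

It therefore lies in the ball, and rounding adds an error of at most $\delta_j$. At the root, the total error is at most $N\delta_j$. Hence

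$$|\Lambda^{j+1}-\Lambda^*|\le\theta(1-\gamma^{-2}/2)\gamma\theta^j|f|+2\gamma N\delta_j=\gamma\theta^{j+1}|f|,$$

which proves (6).

*Communication.* The ratio of radius to accuracy is $12\kappa\gamma^3N\theta^{-2}$, and the dimension is at most $n\ell$. Each index thus has at most $Cn\ell(q+1)\log N$ bits. One pass takes at most $2D$ exchanges and two indices per agent. The stated counts follow from $p(q+1)\le\ell$.

*Cost.* Since $\theta\le e^{-c(q+1)}$, Lemma 3 and (6) give $|\hat\lambda_k-\lambda_k|\le Ce^{-c\ell}|x_k|$. The inputs grow at most linearly with the state, so $J_M$ is finite. By (2),

$$J_M-J_M^*=\sum_k\mathbb E(\hat\lambda_k-\lambda_k)^\top(S_k+S_kP_{k+1}S_k)(\hat\lambda_k-\lambda_k)\le Ce^{-c\ell}J_M.$$

For large $\ell$, this gives the cost bound after decreasing $c$. The argument also applies without noise. In that case, completing one square gives

$$x_{k+1}^\top P_{k+1}x_{k+1}\le x_k^\top P_kx_k-(\kappa_0^{-1}-Ce^{-c\ell})|x_k|^2,$$

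and exponential decay follows. $\square$

## Appendix B: Proof of Theorem 2

Label the agents so that the directed distance from agent 2 to agent 1 is $D$. Let $\alpha\ge13$ be an integer, to be fixed in Step 6. Until then, no constant depends on $\alpha$.

**Step 1: the random instance.** Choose a depth $a$ and a width $\omega$ as follows.

- *Case I:* the first term attains the minimum in (3). Put $a=\lceil r/D\rceil+1$ and $\omega=\alpha\lceil1+b/n^2\rceil$.
- *Case II:* otherwise. Put $a=1$ and $\omega=\alpha\lceil1+\sqrt{b/n}+b/n^2\rceil$.

Let $t=a\omega$ and $T=\alpha t$. In Case I, the inequality $\sqrt{b/n}\le\sqrt n(1+b/n^2)$ implies $r/D\le\sqrt n$. In both cases, therefore,

$$a\le\sqrt n+2,\qquad\alpha\le t\le C\alpha(1+\Phi).\tag{7}$$

Call the registers $\xi,\eta,\zeta$. The program has $a$ layers. The first layer consists of $\omega$ pairs of shears

$$\eta\leftarrow\eta+G\xi,\qquad\zeta\leftarrow\zeta+G'\eta,$$

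with new blocks $G,G'$ in every pair. Successive layers interchange the roles of $\xi$ and $\zeta$. Agent 1 owns all blocks $G$, and agent 2 owns all blocks $G'$.

The blocks are independent and uniform on the unit ball of the spectral norm. A matrix with independent $N(0,1/(16m))$ entries has expected norm at most $1/2$ [17], so it lies in this ball with probability at least $1/2$. Bounding its density shows that the ball has volume at least $\frac12(\pi/(8m))^{m^2/2}$. Thus every block satisfies

$$\bar h(G)\ge-\tfrac12\ln m-3.\tag{8}$$

Assume $M\ge T+1$, and divide time into $\lfloor M/(T+1)\rfloor$ windows. Each window starts with an idle step, at which all input matrices vanish. Its other $T$ steps implement an independent copy of the program through Lemma 4. Put $S_k=I$ at any remaining steps.

At a non-idle step, the owner of the block on which $S_k$ depends receives $B_{k,i}=S_k^{1/2}$. If $S_k$ is public, agent 1 receives it. All other input matrices are zero. Take $R_{k,i}=I$ and $x_0=0$.

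At non-idle steps, $P_k\le Q_k+A_k^\top A_k$, and idle steps are isolated. Assumption 2(b) therefore holds with a constant $\kappa_1$ that depends only on $\kappa_0$.

Consider a protocol whose worst-case gap is $\varepsilon$. We may assume $\varepsilon\le1$. For every instance,

$$J_M\le2\kappa nM,\qquad J_M-J_M^*\le\varepsilon\kappa nM.\tag{9}$$

From now on, expectations include the random instance.

**Step 2: the information in the history.** Let $X_i$ collect the blocks owned by agent $i\in\{1,2\}$. Let the history $\mathcal H$ consist of all random coins, followed by the broadcasts of these two agents and the states, in time order. The other agents have no private data, so their messages are functions of the preceding history.

The following elementary fact is used repeatedly.

> **(F)** Suppose $X_1$ and $X_2$ are independent given $Y$. Let $\mu$ be a function of $Y$, one of the $X_i$, and fresh independent noise. Then $X_1$ and $X_2$ are independent given $(Y,\mu)$, and the conditional law of the other agent's data is unchanged.

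At most one agent acts on the plant at each step. So (F) applies to states as well as to messages, and $X_1,X_2$ are independent given any prefix of $\mathcal H$.

The broadcasts in $\mathcal H$ contain at most $4Mb$ bits. For the states, comparison with the law $N(A_kx_k,I)$ gives

$$\mathbb I(X_1,X_2;x_{k+1}\mid\text{preceding history})\le\tfrac12\mathbb E|B_ku_k|^2\le\tfrac\kappa2\mathbb E|u_k|^2.$$

By (9) and the chain rule, $\mathbb I(X_1,X_2;\mathcal H)\le CM(b+n)$. This accounts for all signalling through the plant.

**Step 3: selecting a window.** For a window, let $s$ be its first non-idle step, and let $\mathcal I$ be the mutual information between its blocks and $\mathcal H$. Agent 1 acts at step $s$. Put $\hat\lambda=-S_s^{-1/2}u_{s,1}$.

Three sums over the windows are bounded:

- The sum of $\mathcal I$ is at most $CM(b+n)$, because the windows' blocks are independent.
- The sum of $\mathbb E|x_s|^2$ is at most $CnM$, by (9).
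- The sum of $\mathbb E|\hat\lambda-\lambda_s|^2$ is at most $\varepsilon\kappa nM$, by (2), (9) and $S_s\ge I$.

By Markov's inequality, some window satisfies all of

$$\mathcal I\le CT(b+n),\qquad\mathbb E|x_s|^2\le CTn,\qquad\mathbb E|\hat\lambda-\lambda_s|^2\le C\varepsilon Tn.\tag{10}$$

Fix this window, and let $Z$ be the history before $x_s$ is revealed. Step $s-1$ is idle. Hence, given $Z$, the vector $\phi=A_sx_s$ is independent of $(X_1,X_2)$ and is Gaussian with covariance at least $\kappa_0^{-2}I$.

**Step 4: the intermediate vectors.** Run the program on the part $z$ of $\phi$ specified in Lemma 4. Let $v_0$ be the initial value of $\xi$. For layer $l$, let $v_{2l-1}\in\mathbb R^{\omega m}$ stack the $\omega$ new values of $\eta$. Let $v_{2l}\in\mathbb R^m$ be the final value of the register updated by the blocks $G'$.

Stack the blocks $G$ of layer $l$ vertically as $\mathbf G_{2l-1}$, and its blocks $G'$ horizontally as $\mathbf G_{2l}$. Each $\mathbf G_j$ has $\omega m^2$ entries, and ownership alternates. Then

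$$v_{j+1}=c_j+\Xi_j\mathbf G_{j+1}v_j,\qquad0\le j<2a.\tag{11}$$

Here $c_j$ is a function of $z,v_1,\dots,v_j$. The matrix $\Xi_j$ is either the identity or the block partial-sum matrix, so its determinant is one.

To check the moment condition of Lemma 5, put $\rho_j=|v_j|/\sqrt m$. Every partial product of the shears, and its inverse, has norm at most $4^t$. By (10) and $T\le t^2$,

$$\mathbb E\rho_j^2\le C\omega16^tT\le e^{Ct}.$$

Given $(Z,X_1,X_2)$, each coordinate of $v_j$ is Gaussian with standard deviation at least $4^{-t}/\kappa_0$. By convexity,

$$\mathbb E\rho_j^{-1/2}\le\frac1m\sum_{i=1}^m\mathbb E|(v_j)_i|^{-1/2}\le C2^t.$$

Jensen's inequality now gives

$$\mathbb E|\ln\rho_j|\le2\ln\mathbb E\big(\rho_j^{1/2}+\rho_j^{-1/2}\big)\le Ct.$$

Lemma 5 thus applies with $\tau=Ct$ and $d\in\{m,\omega m\}$. By (7), its last term is at most

$$C+\frac{\ln a}m+\ln\omega\le C\omega.\tag{12}$$

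**Step 5: propagating the uncertainty.** Group the broadcasts of agents 1 and 2 at step $s$ into strings $\mu_0,\dots,\mu_{2a-1}$, with $\mu_0$ empty.

In Case II, $\mu_1$ contains all these broadcasts, which total at most $2b$ bits.

In Case I, $\mu_1$ is empty. Split the $r$ exchanges into $a-1$ consecutive groups of at most $D$ exchanges. Let $\mu_{2l}$ and $\mu_{2l+1}$ be the broadcasts of agents 1 and 2, respectively, in group $l$. A broadcast of agent 2 needs $D$ exchanges to reach agent 1. It therefore cannot influence a broadcast of agent 1 in the same group. Consequently, $\mu_j$ is a function of $Z$, $\phi$, $\mu_0,\dots,\mu_{j-1}$ and the data of the owner of $\mathbf G_{j+1}$.

In both cases, let $Y_0$ consist of $Z$ and the coordinates of $\phi$ other than $v_0$. Put

$$Y_{j+1}=(Y_j,\mu_j,v_j).$$

By Step 3, $\bar h(v_0\mid Y_0)\ge-\ln\kappa_0$, and $v_0$ is independent of $(X_1,X_2)$ given $Y_0$. For $j\ge1$, the vector $v_j$ is a function of $Y_j$ and $\mathbf G_j$. By (F), $X_1$ and $X_2$ are independent given each $Y_j$ and given each $(Y_j,\mu_j)$.

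It follows that $v_j$ and $\mathbf G_{j+1}$ are independent given $(Y_j,\mu_j)$. Lemma 5, (11) and (12) give

$$\bar h(v_{j+1}\mid Y_{j+1})\ge\bar h(v_j\mid Y_j,\mu_j)+\bar h(\mathbf G_{j+1}\mid Y_j,\mu_j)+\tfrac12\ln m-C\omega.\tag{13}$$

The estimates below also show, inductively, that these entropies are finite.

In Case I, $\mu_j$ comes from the agent that does not own $\mathbf G_j$. So (F) gives $\bar h(v_j\mid Y_j,\mu_j)=\bar h(v_j\mid Y_j)$. In Case II, conditioning on $\mu_1$ lowers $\bar h(v_1\mid Y_1)$ by at most $2b/(\omega m)$. This is at most $Ct$, because $\omega^2\ge b/n$.

The pair $(Y_j,\mu_j)$ is a function of $\mathcal H$ and $\mathbf G_1,\dots,\mathbf G_j$. By the chain rule and (8),

$$\sum_{j=0}^{2a-1}\bar h(\mathbf G_{j+1}\mid Y_j,\mu_j)\ge\sum_{j=0}^{2a-1}\bar h(\mathbf G_{j+1}\mid\mathcal H,\mathbf G_1,\dots,\mathbf G_j)\ge-a\ln m-6a-\frac{\mathcal I}{\omega m^2}.$$

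By (10) and the choice of $\omega$,

$$\frac{\mathcal I}{\omega m^2}\le C\alpha a\Big(1+\frac b{n^2}\Big)\le Ct.$$

When (13) is summed over $j$, the terms in $\ln m$ cancel. The result is

$$\bar h(v_{2a}\mid Y_{2a})\ge-Ct.\tag{14}$$

**Step 6: from uncertainty to cost.** Given $Y_{2a}$, the vector $v_{2a}$ is a function of $X_2$ and is independent of $X_1$. So (14) remains true when $X_1$ is added to the conditioning. On the other hand, $\hat\lambda$ is a function of $(Y_{2a},X_1)$.

Let $\tilde\lambda$ be the first block of $H_T^{-1}f$. By (4), $m$ of its coordinates equal $\sigma\beta^{12t+2}v_{2a}$ plus a function of $\phi$. Inequality (1) gives

$$\mathbb E|\hat\lambda-\tilde\lambda|^2\ge ne^{-C_1t}.$$

Lemma 3 and (10) give $\mathbb E|\tilde\lambda-\lambda_s|^2\le Cne^{-cT}$. Combining these bounds with the last inequality in (10),

$$e^{-C_1t}\le C_2\,\varepsilon T+C_2e^{-c\alpha t}.$$

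None of $C_1,C_2,c$ depends on $\alpha$. Fix $\alpha$ so large that the last term is at most half of the left side for all $t\ge1$. Then

$$\varepsilon\ge\frac{e^{-C_1t}}{2C_2\alpha t}\ge e^{-Ct}.$$

By (7), both $t$ and $T+1$ are at most $C(1+\Phi)$. This proves the theorem. $\square$

## Appendix C: Proofs of Theorem 3 and Corollary 1

The right inequality of Theorem 3 follows from Theorem 2.

For the left inequality, let $C_0\ge1$ be the constant in the bit counts of Theorem 1, and put $b'=b/(C_0\log N)$. Algorithm 1 is a $(b,r)$-protocol provided that

$$p\le\frac r{2D},\qquad q\le\frac{b'}{n^2},\qquad\text{and either }p=0\text{ or }\ell\le\sqrt{b'/n}.$$

Take $q=\lfloor b'/n^2\rfloor$, so that $\ell\ge b'/n^2$ for every $p$. Start with $p=\lfloor r/(2D)\rfloor$, for which

$$\ell\ge\tfrac18(1+r/D)(1+b'/n^2).$$

Decrease $p$ by one until the third condition holds. Each decrease divides $\ell$ by at most two. So if any decrease is made, the final value satisfies $\ell\ge\frac12\sqrt{b'/n}$. In all cases,

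$$\ell\ge\tfrac18\Phi(b',r)\ge\frac{\Phi(b/\log N,r)}{8C_0},$$

and Theorem 1 completes the proof of Theorem 3.

For Corollary 1, suppose $\varepsilon_M(b,r)\le\varepsilon$. If the horizon condition of Theorem 2 holds, then $\ell_\varepsilon\le C(1+\Phi)$. If it fails, the same inequality follows from $\ell_\varepsilon\le M$. Since $\ell_\varepsilon$ is large, both terms in (3) are at least $c'\ell_\varepsilon$ for a constant $c'>0$.

The second term forces $b\ge c\,n\ell_\varepsilon\min\{n,\ell_\varepsilon\}$. When $1+r/D\le c'\ell_\varepsilon/2$, the first term forces $b\ge c\,n^2\ell_\varepsilon/(1+r/D)$. Thus $b^*\ge c\,b_0$.

Conversely, in either range of $r$, taking $b=Cb_0\log N$ makes $\Phi(b/\log N,r)$ a sufficiently large multiple of $\ell_\varepsilon$. The left inequality of Theorem 3 then gives $\varepsilon_M(b,r)\le\varepsilon$. $\square$

## References

[1] P. Duan, Z. Duan, L. He, and L. Shi, "Linear quadratic regulator design for multi-input systems with a distributed cooperative strategy," arXiv:2107.12596, 2021.

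[2] J. L. Speyer, "Computation and transmission requirements for a decentralized linear-quadratic-Gaussian control problem," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[3] S. P. Talebi and S. Werner, "Distributed Kalman filtering and control through embedded average consensus information fusion," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] J. Qian, P. Duan, Z. Duan, and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247, 2022.

[5] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930, 2026.

[7] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[8] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

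[9] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832, 2019.

[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[11] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[12] Y. Pu, M. N. Zeilinger, and C. N. Jones, "Quantization design for distributed optimization," arXiv:1504.02317, 2015.

[13] F. Alimisis, P. Davies, and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," in *Proc. ICML*, 2021.

[14] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[15] M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra, "Topology dependent bounds for FAQs," arXiv:2003.05575, 2020.

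[16] X. Cai and M. Zhu, "Information complexity of inner product and matrix multiplication via Shannon-to-min-entropy conversion," arXiv:2611.02684, 2026.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[19] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[20] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[21] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. I. Athena Scientific, 1995.

[22] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[23] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, 1992.

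[24] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, 1968.
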